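# SIS Epidemics with Phase-Type Infectious Periods under Multi-layer Population Dispersal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider SIS epidemics in a population whose classes move between patches according to irreducible Markov chains, one per layer, regardless of health status. For exponential infectious periods, the endemic equilibrium is known to be almost globally asymptotically stable whenever it exists. We let an infection pass through finitely many equally infectious stages. When patches affect only the speed of progression, we characterize the laws of the infectious period for which this stability holds on every multi-layer network. The condition is that the infection probability of one individual be 1-Lipschitz in the force of infection, on a logarithmic scale. It holds for all phase-type laws with nonincreasing hazard rate and for all laws with at most two stages. It fails for Erlang laws with five or more stages. Whenever it fails, some two-layer network has an unstable endemic equilibrium. For a single layer, we prove almost global stability for any number of stages, with patch-dependent transition rates.

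**Index Terms.** Epidemic models, multi-layer networks, phase-type distributions, global stability

## I. Introduction

Patch models describe how travel carries an infection between regions. The basic result for such a model is a threshold theorem: below a spectral threshold the infection disappears, and above it every outbreak settles at the same endemic equilibrium. Most such theorems assume a constant recovery rate, that is, an exponential infectious period. A standard way to obtain more realistic periods is to divide the infection into stages. The resulting phase-type laws are weakly dense among all laws on $(0,\infty)$. We ask when the threshold theorem survives this change.

The threshold theorem for networked SIS dynamics goes back to Lajmanovich and Yorke [2]. Abhishek and Srivastava [1, Theorem 2] proved it for the multi-layer dispersal model of Arino et al. [3], in which every class of individuals travels on its own graph. Both theorems concern exponential infectious periods.

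For non-exponential periods in one well-mixed population, Cooke and Yorke [4] studied a period of fixed length. Nakata and Röst [5] proved global stability for a general bounded period, answering a question of Hethcote and van den Driessche [6]. Pang and Pardoux [7] derived multi-patch models with general periods as large-population limits. Ogura and Preciado [8] used phase-type laws to obtain extinction conditions on contact networks. These works do not establish endemic global stability in the presence of dispersal.

Another line of work lets susceptible and infected individuals travel at different rates [9]. Li, Song, Zhang and Zhou [10] recently showed that the endemic equilibrium can then be unstable. Here, as in [1], travel does not depend on health status, so the instability we find has a different cause.

We make four contributions, all for strongly connected layers and finitely many equally infectious stages. In the first three, patches may change only the speed at which an infection progresses.

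1. We extend [1, Theorem 2] from exponential periods to all periods that are *nonexpansive* in the sense of Definition 1.
2. We show that no larger class of phase-type laws is possible: every other law gives an unstable endemic equilibrium on some two-layer network.
3. We show that laws with nonincreasing hazard rate and laws with at most two stages are nonexpansive, while Erlang laws with at least five stages are not. We do not decide the Erlang laws with three and four stages.
4. For a single layer, we prove the threshold theorem with no nonexpansiveness condition and with patch-dependent stage transitions.

Section II sets up the model and Section III proves the stability theorem. Section IV constructs the unstable networks, and Section V tests the criterion on specific laws. Section VI concludes.

### Mathematical notation

We write $v\gg0$ if all entries of $v$ are positive, and $\mu(M)$ for the largest real part of an eigenvalue of $M$. Distributions on $\{0,1,\dots,K\}$ are row vectors, and $u(A)=\sum_{k\in A}u_k$. The row vector $e_0$ is the unit mass at $0$. The column vectors $\mathbf 1$ and $\chi$ are the indicators of $\{0,\dots,K\}$ and $\{1,\dots,K\}$. A trajectory is *entire* if it is defined for all real times.

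## II. Staged SIS Model with Multi-layer Dispersal

There are $n$ patches and $m$ classes. Members of class $\alpha$ move between patches according to a Markov chain with generator $Q^\alpha=(q^\alpha_{ij})$. Their number in patch $i$ is $x_i^\alpha>0$, and their total number is $N^\alpha$.

**Assumption 1 (*Strong connectivity*).** Every $Q^\alpha$ is irreducible.

An individual is either susceptible (state $0$) or in one of the infectious stages $1,\dots,K$. The number $K$ may depend on the class. Let $u_i^\alpha$ be the distribution of these states within class $\alpha$ in patch $i$. The prevalences in the class and in the whole patch are
$$
p_i^\alpha=u_i^\alpha\chi,\qquad \bar p_i=\sum_\alpha f_i^\alpha p_i^\alpha,\qquad\text{where } f_i^\alpha=\frac{x_i^\alpha}{\sum_\gamma x_i^\gamma}.
$$

A susceptible member of class $\alpha$ in patch $i$ is infected at rate $\beta_i^\alpha\bar p_i$, where $\beta_i^\alpha>0$. Its first stage is drawn from a distribution $\sigma^\alpha$ on $\{1,\dots,K\}$. Infection at unit rate therefore has generator $C^\alpha=e_0^\top(\sigma^\alpha-e_0)$. Progression and recovery follow a *stage generator* $H_i^\alpha$, by which we mean a generator on $\{0,\dots,K\}$ whose row $0$ vanishes.

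**Proposition 1 (*Staged SIS dynamics*).** With $\nu_{ij}^\alpha(x)=q_{ji}^\alpha x_j^\alpha/x_i^\alpha$, the balance equations of this model are
$$
\dot u_i^\alpha=\sum_{j\ne i}\nu_{ij}^\alpha(x)(u_j^\alpha-u_i^\alpha)+u_i^\alpha\big(H_i^\alpha+\beta_i^\alpha\bar p_iC^\alpha\big),\qquad \dot x^\alpha=(Q^\alpha)^\top x^\alpha. \tag{1}
$$

*Proof.* Counting the flows into and out of each state gives
$$
\tfrac{d}{dt}(x_i^\alpha u_i^\alpha)=\sum_jq_{ji}^\alpha x_j^\alpha u_j^\alpha+x_i^\alpha u_i^\alpha(H_i^\alpha+\beta_i^\alpha\bar p_iC^\alpha).
$$
Summing over the states gives the second equation of (1). The product rule then gives the first. ∎

**Remark 1 (*Relation to the single-stage model*).** For $K=1$, system (1) is the model of [1]. For $K\ge2$ it is in general not cooperative, because individuals in later stages deplete the susceptible pool that feeds the first stage.

## III. Analysis of the Staged SIS Model

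We require that every stage can be reached and can lead to recovery. For $K=1$ this is [1, Assumption 2].

**Assumption 2 (*Recovery*).** Every $C^\alpha+\sum_iH_i^\alpha$ is irreducible.

Let $\mathcal X$ be the set of states $(u,x)$ with $x\gg0$ and the given totals $N^\alpha$. By Assumption 1, $x(t)$ converges uniformly on $\mathcal X$ to a vector $\pi\gg0$.

Let $y$ collect the infected fractions $u_{i,k}^\alpha$, $k\ge1$. It determines $u$ and satisfies
$$
\dot y_{i,k}^\alpha=(M(x)y)_{i,k}^\alpha-\sigma_k^\alpha\beta_i^\alpha\,\bar p_i\,p_i^\alpha, \tag{2}
$$
where
$$
(M(x)y)_{i,k}^\alpha=\sum_{j\ne i}\nu_{ij}^\alpha(y_{j,k}^\alpha-y_{i,k}^\alpha)+\sum_{l\ge1}y_{i,l}^\alpha(H_i^\alpha)_{lk}+\sigma_k^\alpha\beta_i^\alpha\bar p_i .
$$
The matrix $M(x)$ is Metzler. It is also irreducible: each coordinate feeds the entry stages of every class in its patch, and these lead to all coordinates by Assumptions 1 and 2. Put $\mu^*=\mu(M(\pi))$. For $K=1$, $M(\pi)$ is the threshold matrix $BF^*-D-L^*$ of [1].

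The *disease-free equilibrium* is $y=0$, $x=\pi$. An equilibrium with $y\neq0$ is *endemic*. It is *almost globally asymptotically stable* if it is Lyapunov stable in $\mathcal X$ and attracts every solution with $y(0)\ne0$.

For several layers we will assume that a patch changes only the speed of progression.

**Assumption 3 (*Proportional progression*).** For each class there are a stage generator $H^\alpha$ and numbers $\delta_i^\alpha\ge0$ such that $H_i^\alpha=\delta_i^\alpha H^\alpha$.

The infectious period at unit speed then has a phase-type law $G^\alpha$, namely the law of the time that the chain $H^\alpha$ takes to reach $0$ from $\sigma^\alpha$.

**Definition 1 (*Nonexpansive law*).** Let $G$ be the law given by $(\sigma,H)$, with $C+H$ irreducible. For $d,\ell\in[0,\infty)^L$ put
$$
P(d,\ell)=e_0\,e^{d_1H+\ell_1C}\cdots e^{d_LH+\ell_LC}\chi .
$$
We call $G$ *nonexpansive* if, for all $L$, $d$ and $\ell$,
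$$
\sum_{r=1}^L\Big|\ell_r\frac{\partial P}{\partial\ell_r}\Big|\le P. \tag{3}
$$

To interpret $P$, take $d\gg0$ and let $\lambda$ equal $\ell_r/d_r$ on consecutive intervals of length $d_r$. Then $P=I(\sum_rd_r)$, where $I(t)$ is the probability that an initially susceptible individual, exposed to the force of infection $\lambda$, is infected at time $t$. With $\bar G$ the survival function of $G$,
$$
I(t)=\int_0^t\bar G(t-s)\lambda(s)(1-I(s))\,ds. \tag{4}
$$
By continuity in $d$, condition (3) therefore depends on $G$ alone. It says that $\lambda\mapsto I(t)$ is nonexpansive in Thompson's metric [11]. It does not require this map to be monotone. Exponential laws satisfy it by Theorem 7(i), so the next theorem contains [1, Theorem 2].

**Theorem 2 (*Threshold and global stability*).** Under Assumptions 1 and 2, system (1) has the following properties.

(i) $\mathcal X$ is forward invariant. If $y(0)\ne0$, then $u(t)\gg0$ for all $t>0$.

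(ii) The disease-free equilibrium is globally asymptotically stable if $\mu^*\le0$, and unstable if $\mu^*>0$.

(iii) An endemic equilibrium exists if and only if $\mu^*>0$.

(iv) If $\mu^*>0$, Assumption 3 holds, and every $G^\alpha$ is nonexpansive, then the endemic equilibrium is unique and almost globally asymptotically stable.

(v) If $\mu^*>0$ and $m=1$, the conclusion of (iv) holds with no further assumption.

*Proof.* The flow preserves the sum of the entries of $u_i^\alpha$, and on $\mathcal X$ a vanishing entry has nonnegative derivative. This gives invariance. If $y(0)\ne0$, dispersal spreads an occupied stage to all patches at once, so $\bar p_i(t)>0$ for all $i$ and $t>0$. For $t>0$, each class then solves a linear system with an irreducible Metzler matrix, by Assumptions 1 and 2. This proves (i).

For a nonempty compact set $\mathcal K\subset\mathcal X$, let $\omega(\mathcal K)$ be the set of limits of sequences $z_k(t_k)$, where the $z_k$ are solutions starting in $\mathcal K$ and $t_k\to\infty$. This set is nonempty and compact, lies in $\{x=\pi\}$, is a union of entire trajectories, and attracts $\mathcal K$ uniformly. An equilibrium that uniformly attracts a neighborhood of itself is stable, by continuous dependence on initial data. It therefore suffices to identify the sets $\omega(\mathcal K)$.

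**The threshold.** Let $W$ be the inner product of $y$ with a positive left Perron eigenvector of $M(\pi)$. Since $f_i^\alpha p_i^\alpha\le\bar p_i\le\max_\gamma p_i^\gamma$, equation (2) gives constants $c_1,c_2,c_3>0$ such that
$$
\dot W\le\mu^*W-c_1W^2\quad\text{on }\{x=\pi\},
$$
$$
\dot W\ge\big(\mu^*-c_2W-c_3\|M(x)-M(\pi)\|\big)W\quad\text{on }\mathcal X.
$$

If $\mu^*\le0$, an entire trajectory in $\{x=\pi\}$ satisfies $W(t)\le1/(c_1(t-s))$ for all $s<t$, so $W\equiv0$. Thus the disease-free equilibrium is globally asymptotically stable, and there is no endemic equilibrium.

From now on let $\mu^*>0$. Fix $0<\epsilon<\min\{\mu^*/(4c_2),\max W\}$. After a time that is uniform on $\mathcal X$, we have $\dot W\ge\mu^*W/2$ whenever $W\le\epsilon$. Hence the disease-free equilibrium is unstable, and every compact $\mathcal K\subset\{y\neq0\}$ satisfies
$$
\omega(\mathcal K)\subset\mathcal X_\epsilon:=\{x=\pi,\ W\ge\epsilon\}.
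$$
The set $\mathcal X_\epsilon$ is nonempty, compact, convex and forward invariant. By Brouwer's theorem it contains an equilibrium $(u^*,\pi)$. This proves (ii) and (iii).

Let $\Omega$ be the union of all entire trajectories in $\mathcal X_\epsilon$. It is compact, it contains $\omega(\mathcal K)$ for every compact $\mathcal K\subset\{y\ne0\}$, and $u\gg0$ on it by (i). Both (iv) and (v) follow once we show that $\Omega=\{(u^*,\pi)\}$.

**Endemic stability with several layers.** We first study one class under prescribed forces of infection. Dropping the index $\alpha$, consider
$$
\dot u_i=\sum_{j\ne i}\nu_{ij}(\pi)(u_j-u_i)+u_i\big(H_i+\lambda_i(t)C\big), \tag{5}
$$
where the $\lambda_i\ge0$ are bounded and continuous on $\mathbb R$. In the infected coordinates, (5) is an affine system $\dot y=\mathcal A(t)y+b(t)$.

**Lemma 3.** Under Assumptions 1 and 2, the system $\dot y=\mathcal A(t)y$ is uniformly exponentially stable, so (5) has exactly one bounded entire solution. Suppose also that Assumption 3 holds with a nonexpansive law. If $e^{-c}\lambda_i\le\tilde\lambda_i\le e^c\lambda_i$ for all $i$ and $t$, then the corresponding bounded entire solutions satisfy $\tilde p_i\le e^cp_i$ for all $i$ and $t$.

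*Proof.* The numbers $\pi_iu_{i,k}/N$ evolve as the law of a Markov chain on pairs (patch, state). When $\lambda=0$, this chain is at $(1,0)$ after one time unit with probability at least some $\epsilon_0>0$, wherever it starts. For general $\lambda$, that probability is at least $\epsilon_0e^{-\sup\lambda}$. Total variation distances therefore contract by a fixed factor in each time unit, which proves the first claim. The bounded entire solution is the limit, as $T\to\infty$, of the solutions with $u_i(-T)=e_0$ for all $i$. In particular, it consists of probability vectors.

Integrating (3) along $\theta\mapsto(\ell_re^{\theta\xi_r})_r$ gives
$$
P\big(d,(\ell_re^{\xi_r})_r\big)\le e^{\max_r|\xi_r|}P(d,\ell). \tag{6}
$$
Start the chain at time $-T$ in state $0$, with the stationary patch distribution. Its patch component $X$ has a law that does not depend on $\lambda$. Given $X$, the health state has generator $\delta_{X(t)}H+\lambda_{X(t)}(t)C$. Approximate both forces along this path by step functions. Then (6) shows that replacing $\lambda$ by $\tilde\lambda$ multiplies the conditional infection probability at time $t$ by at most $e^c$. Now average over paths with $X(t)=i$ and let $T\to\infty$. ∎

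Under the hypotheses of (iv), put
$$
c=\max_{\Omega}\max_i\big|\log(\bar p_i/\bar p_i^*)\big|.
$$
Choose an entire trajectory in $\Omega$ that attains this maximum at time $0$ in patch $i_0$. Along it, let $\xi_i(t)=\log(\bar p_i(t)/\bar p_i^*)$, so that $|\xi_i|\le c$. For $\theta\in\mathbb R$, drive every class by the forces
$$
\lambda_i^{\alpha,\theta}(t)=\beta_i^\alpha\,\bar p_i^*\,e^{\theta\xi_i(t)} .
$$
Let $\varphi(\theta)\in[0,1]$ be the prevalence in patch $i_0$ at time $0$ of the resulting bounded entire solution. By uniqueness, this solution is $u^*$ for $\theta=0$ and the chosen trajectory for $\theta=1$.

By Lemma 3, $\varphi$ is positive and $\log\varphi$ is $c$-Lipschitz. Since $|\log\varphi(1)-\log\varphi(0)|=c$, there is a fixed sign for which
$$
\varphi(\theta)=\varphi(0)e^{\pm c\theta},\qquad 0\le\theta\le1. \tag{7}
$$

The function $\varphi$ is real analytic on $\mathbb R$. Indeed, the coefficients $\mathcal A_\theta$ and $b_\theta$ depend analytically on $\theta$ in the supremum norm. By Lemma 3, for each real $\theta$ the operator $\frac d{dt}-\mathcal A_\theta$ is invertible from $C_b^1(\mathbb R)$ to $C_b(\mathbb R)$. Inversion of bounded operators is analytic.

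Hence (7) holds for all real $\theta$. Since $\varphi\le1$, this forces $c=0$. Every trajectory in $\Omega$ is thus driven by the equilibrium forces, and equals $u^*$ by Lemma 3. This proves (iv).

**Endemic stability with one layer.** Let $m=1$, so that $\bar p_i=p_i$. We compare the odds of every set of health states. For $\kappa\ge0$, the map
$$
\Phi(a)=\frac{(1+\kappa)a}{1+\kappa a}
$$
multiplies the odds $a/(1-a)$ by $1+\kappa$. Since $\Omega$ is compact and $u\gg0$ on it, there is a least $\kappa\ge0$ such that
$$
u_i(A)\le\Phi(u_i^*(A))\quad\text{and}\quad u_i^*(A)\le\Phi(u_i(A)) \tag{8}
$$
on $\Omega$, for all $i$ and all $A\subset\{0,\dots,K\}$. We must show that $\kappa=0$.

Suppose $\kappa>0$. Then $\Phi$ is strictly concave, and equality holds somewhere in (8) for a nonempty proper set $A$. Taking complements interchanges the two inequalities, so we may assume $0\notin A$. We obtain entire solutions $v$ and $w$, one of which is $u^*$, such that $v_j(B)\le\Phi(w_j(B))$ for all patches $j$, all sets $B$ and all times. Equality holds at time $0$ for $B=A$ and some $j=i$.

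The function $v_i(A)-\Phi(w_i(A))$ has a maximum at time $0$, so its derivative vanishes there. Evaluate everything at that time and put $a=w_i(A)$. The derivative is the sum of three terms, and we show that each is nonpositive.

*Dispersal* contributes
$$
\sum_{j\ne i}\nu_{ij}\big[v_j(A)-\Phi(a)-\Phi'(a)(w_j(A)-a)\big].
$$
By concavity, each bracket is at most $v_j(A)-\Phi(w_j(A))\le0$.

*Progression* contributes
$$
\sum_{k\notin A,\,l\in A}(H_i)_{kl}\big[v_{i,k}-\Phi'(a)w_{i,k}\big]+\sum_{k\in A,\,l\notin A}(H_i)_{kl}\big[\Phi'(a)w_{i,k}-v_{i,k}\big].
$$
The inequalities for $B=A\cup\{k\}$ and $B=A\setminus\{k\}$ give
$$
\begin{aligned}
v_{i,k}&\le\Phi(a+w_{i,k})-\Phi(a)<\Phi'(a)w_{i,k}&&(k\notin A),\\
v_{i,k}&\ge\Phi(a)-\Phi(a-w_{i,k})>\Phi'(a)w_{i,k}&&(k\in A).
\end{aligned} \tag{9}
$$
So all these brackets are strictly negative.

*Infection* contributes $\beta_i\sigma(A)\big[v_{i,0}(1-v_{i,0})-\Phi'(a)sb\big]$, where $s=w_{i,0}$ and $b=1-s\ge a$. By (9) with $k=0$, and by the inequality for $B=\{1,\dots,K\}$,
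$$
v_{i,0}\le\frac{(1+\kappa)s}{(1+\kappa a)(1+\kappa(a+s))},\qquad 1-v_{i,0}\le\frac{(1+\kappa)b}{1+\kappa b}.
$$
Since $s+b=1$, we also have
$$
(1+\kappa(a+s))(1+\kappa b)-(1+\kappa)(1+\kappa a)=\kappa^2s(b-a)\ge0 .
$$
Therefore $v_{i,0}(1-v_{i,0})\le(1+\kappa)sb/(1+\kappa a)^2=\Phi'(a)sb$.

All three terms must vanish. Hence $H_i$ has no transition leaving $A$, and $v_j(A)=\Phi(w_j(A))$ for every $j$ with $q_{ji}>0$. The argument can now be repeated in those patches, and by Assumption 1 it reaches every patch. So $C+\sum_jH_j$ has no transition leaving $A$, which contradicts Assumption 2. This proves (v). ∎

## IV. Loss of Stability with Two Layers

The condition on the laws in Theorem 2(iv) cannot be weakened.

**Theorem 4 (*Necessity of nonexpansiveness*).** Let $G$ be a phase-type law that is not nonexpansive. Then some model with $m=2$ and $G^1=G^2=G$ satisfies Assumptions 1–3 and has an unstable endemic equilibrium. Both layers can be taken to be directed cycles.

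This is the case $H_r=d_rH$ of the following proposition. As in the inverse construction of [10], we prescribe the equilibrium first and choose the infection rates afterwards.

**Proposition 5 (*An unstable network*).** Let $H,H_1,\dots,H_L$ be stage generators, with $C+H$ irreducible. Suppose that
$$
P(\ell)=e_0\,e^{H_1+\ell_1C}\cdots e^{H_L+\ell_LC}\chi
$$
violates (3) at some $\ell\ge0$. Then there is a model on two directed cycles that satisfies Assumptions 1 and 2 and has an unstable endemic equilibrium. In it, $C^1=C^2=C$, and every $H_i^\alpha$ is a nonnegative multiple of one of $H,H_1,\dots,H_L$.

*Proof.* **Passing to resolvents.** By continuity we may assume $\ell\gg0$. Then $P(\ell)>0$, since otherwise $\ell$ would be an interior minimum and (3) would hold.

Replace each factor $e^X$ by $(\mathrm{Id}-X/N)^{-N}$. These approximations converge together with their derivatives, so the violation persists for large $N$. Give each of the $NL$ factors its own variable. By the triangle inequality, this cannot decrease the left side of (3). After renaming, we have
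$$
P(\ell)=e_0\prod_{r=1}^L(\mathrm{Id}-H_r-\ell_rC)^{-1}\chi>0,\qquad \sum_r|E_r|>1,\qquad E_r:=\frac{\ell_r}{P}\frac{\partial P}{\partial\ell_r}.
$$
Choose signs $s_r\in\{\pm1\}$ with $s_rE_r=|E_r|$.

**The network.** The patches are $o_s$ and $(\alpha,s,r)$, for $\alpha\in\{1,2\}$, $s\in\{\pm1\}$ and $1\le r\le L$. Write $\alpha'=3-\alpha$. The cycle of class $\alpha$ consists of two laps, $s=1$ and $s=-1$. Lap $s$ is
$$
o_s\to(\alpha,s,1)\to\dots\to(\alpha,s,L)\to(\alpha',ss_1,1)\to\dots\to(\alpha',ss_L,L)\to o_{-s}.
$$
Each class visits each patch exactly once per cycle. Take $N^1=N^2$ and a small $\tau>0$, and give class $\alpha$ the following data.

| Patch $i$ | Mean stay $t_i$ | Generator $H_i^\alpha$ | Force $\lambda_i^\alpha$ |
|---|---|---|---|
| $o_s$ | $1$ | $H/\tau$ | $0$ |
| $(\alpha,s,r)$ | $\tau$ | $H_r/\tau$ | $\ell_re^{\zeta(\alpha,s,r)}/\tau$ |
| $(\alpha',s,r)$ | $1$ | $0$ | $0$ |

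Here $\zeta\in\mathbb R^{4L}$ is an auxiliary input near $0$. Assumptions 1 and 2 hold, and $\pi_i^\alpha$ is proportional to $t_i$. If $j$ precedes $i$ on the cycle, the stationary solution of (5) satisfies
$$
u_i^\alpha=u_j^\alpha\big(\mathrm{Id}-t_iH_i^\alpha-t_i\lambda_i^\alpha C\big)^{-1}.
$$
This solution is strictly positive, because the chain on pairs (patch, state) is irreducible.

As $\tau\to0$, the factor $R_\tau=(\mathrm{Id}-H/\tau)^{-1}$ at $o_s$ tends to $\mathbf 1e_0$. Going once around the cycle gives
$$
u^\alpha_{o_s}=e_0+u^\alpha_{o_s}\Pi(\zeta)(R_\tau-\mathbf 1e_0),
$$
where $\Pi(\zeta)$ is stochastic and its $\zeta$-derivatives are bounded uniformly in $\tau$. Hence $u_{o_s}^\alpha\to e_0$ in $C^1$ as a function of $\zeta$.

In patch $(\alpha,s,r)$, class $\alpha'$ is on its lap $ss_r$ and forms the fraction $1/(1+\tau)$ of the population. Consequently, again in $C^1$,
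$$
\bar p_{(\alpha,s,r)}(\zeta)\longrightarrow P\big((\ell_ke^{\zeta(\alpha',ss_r,k)})_{k=1}^L\big). \tag{10}
$$

**The unstable eigenvalue.** At $\zeta=0$, define $\beta_i^\alpha=\lambda_i^\alpha/\bar p_i$. The stationary solution is then an endemic equilibrium of (1), although for now some $\beta_i^\alpha$ vanish. On $\{x=\pi\}$ its linearization is
$$
\dot y=\mathcal Ay+\mathcal B\zeta,\qquad\zeta=\mathcal Dy .
$$
Here $\mathcal A$ is the matrix of (5) for both classes, which is Hurwitz by Lemma 3. The matrix $\mathcal B$ is the derivative of (5) with respect to $\zeta$, and $\mathcal Dy$ lists the relative changes of the prevalences $\bar p_{(\alpha,s,r)}$.

Put $T(z)=\mathcal D(z\,\mathrm{Id}-\mathcal A)^{-1}\mathcal B$ for $z\ge0$. Then $T(0)$ is the Jacobian of $\zeta\mapsto\log\bar p(\zeta)$ at $0$.

The model is symmetric under $\alpha\mapsto\alpha'$ and under $s\mapsto-s$. So every $T(z)$ preserves the subspace
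$$
\mathcal S=\{\zeta:\ \zeta(\alpha,s,r)=s\,a_r\text{ for some }a\in\mathbb R^L\}.
$$
By (10), the restriction of $T(0)$ to $\mathcal S$ tends to the rank-one map $a\mapsto(s_r\sum_kE_ka_k)_r$. Thus
$$
\det\big(\mathrm{Id}-T(0)|_{\mathcal S}\big)\longrightarrow1-\sum_r|E_r|<0 .
$$
Fix $\tau$ so that this determinant is negative. Since $T(z)\to0$ as $z\to\infty$, there are $z>0$ and $\zeta\ne0$ with $T(z)\zeta=\zeta$. The vector $(z\,\mathrm{Id}-\mathcal A)^{-1}\mathcal B\zeta$ is then an eigenvector of $\mathcal A+\mathcal B\mathcal D$ with eigenvalue $z$.

Finally, replace the zero forces in the table by a small positive number, and define $\beta_i^\alpha=\lambda_i^\alpha/\bar p_i$ as before. All infection rates are now positive. The equilibrium and its linearization depend continuously on that number, so an eigenvalue with positive real part remains. ∎

**Corollary 6 (*Exact criterion*).** For a phase-type law $G$, the following are equivalent.

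(i) $G$ is nonexpansive.

(ii) Every model satisfying Assumptions 1–3, with all $G^\alpha=G$ and $\mu^*>0$, has an almost globally asymptotically stable endemic equilibrium.

(iii) Statement (ii) holds for models with two layers.

*Proof.* Theorem 2(iv) shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, the model of Theorem 4 has $\mu^*>0$ by Theorem 2(iii). An almost globally asymptotically stable equilibrium would be its only endemic equilibrium, and so (iii) fails. ∎

**Remark 2 (*Assumption 3 cannot be dropped*).** Let $K=2$, with entry in stage $1$. Let $H'$ and $H''$ generate the transitions $1\to2$ and $2\to0$ at unit rate. As $t\to\infty$,
$$
e_0\,e^{\ell C}e^{tH'}e^{tC}e^{tH''}\chi\longrightarrow e^{-\ell},
$$
and the $\ell$-derivatives converge as well. So (3) fails at $\ell=2$ for large $t$, and Proposition 5 applies with $H=H'+H''$. With unrestricted patch-dependent rates, endemic stability therefore always holds when $m=1$ or $K=1$, but can fail when $m=K=2$.

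## V. Nonexpansive Infectious Periods

**Theorem 7 (*The criterion for specific laws*).**

(i) Every phase-type law with nonincreasing hazard rate is nonexpansive.

(ii) Every phase-type law with at most two stages is nonexpansive.

(iii) No Erlang law with $K\ge5$ stages is nonexpansive.

*Proof.* Let $\lambda\ge0$ and $\xi$ be step functions with $|\xi|\le1$. Replace $\lambda$ by $\lambda e^{\theta\xi}$ in (4), and let $\eta$ be the $\theta$-derivative of $I$ at $\theta=0$. Then
$$
\eta(t)=\int_0^t\bar G(t-s)\lambda(s)\big[(1-I(s))\xi(s)-\eta(s)\big]ds .
$$
By continuity in $d$, the law is nonexpansive exactly when $|\eta|\le I$ for all such $\lambda$ and $\xi$.

**Nonincreasing hazard rate.** Fix $t$ and let $w$ solve the adjoint equation
$$
w(s)=\bar G(t-s)-\int_s^t\bar G(s'-s)\lambda(s')w(s')\,ds' .
$$
By Fubini's theorem, $\eta(t)=\int_0^tw\lambda(1-I)\xi\,ds$.

We show that $w>0$ by a positivity argument for Volterra equations that goes back to Friedman [12]. Because the hazard rate is nonincreasing, $\bar G(s'-s)/\bar G(t-s)$ is nondecreasing in $s$ for $s\le s'\le t$. Put $\hat w(s)=w(s)/\bar G(t-s)$. As long as $w\ge0$ on $[s,t]$, differentiation gives $\hat w'(s)\le\lambda(s)\hat w(s)$. Since $\hat w(t)=1$, it follows that $\hat w(s)\ge\exp(-\int_s^t\lambda)$, so $w$ never reaches zero.

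Thus $0<w(s)\le\bar G(t-s)$, and (4) gives $|\eta(t)|\le I(t)$.

**Two stages.** The Appendix proves $|\eta|\le I$ for a sum of two independent exponential variables. We reduce the general case to that one.

The infected block of $H$ is a $2\times2$ Hurwitz Metzler matrix, so its eigenvalues are $-\gamma_1,-\gamma_2$ with $0<\gamma_1\le\gamma_2$. By the Cayley–Hamilton theorem, $(\frac d{dt}+\gamma_1)(\frac d{dt}+\gamma_2)\bar G=0$. The hazard rate $h=-\bar G'/\bar G$ therefore solves
$$
h'=(h-\gamma_1)(h-\gamma_2).
$$
Since $h$ does not blow up, $h_0:=h(0)\le\gamma_2$. If $h_0\ge\gamma_1$, then $h$ is nonincreasing and (i) applies.

Suppose $h_0<\gamma_1$. The function $e^{h_0t}\bar G(t)$ has value $1$ and derivative $0$ at $t=0$. By the differential equation, it is the survival function of a sum of exponentials with rates $\gamma_1-h_0$ and $\gamma_2-h_0$. So $G$ is obtained from this sum by resetting the individual to state $0$ at the points of an independent Poisson process of rate $h_0$. Condition on the last reset before $t$, if there is one. This writes $I(t)$ as an average of infection probabilities for the sum of two exponentials, with weights independent of $\lambda$. The inequality $|\eta|\le I$ survives the averaging.

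**Erlang laws.** Let $H$ generate $1\to2\to\dots\to K\to0$ at unit rates, with entry in stage $1$. Consider
$$
e_0\,e^{\ell_1C}e^{5H}e^{\ell_2C}e^{tH}\chi .
$$
As $t\to\infty$, the vector $(K-1)!\,t^{1-K}e^t\,e^{tH}\chi$ tends to the indicator of stage $1$. If the law were nonexpansive, (3) would therefore hold for
$$
P_1=(1-e^{-\ell_1})e^{-5}+S(1-e^{-\ell_2}),\qquad S=1-(1-e^{-\ell_1})\bar G(5).
$$
At $\ell_1=1$ and $\ell_2=1/5$,
$$
-\ell_1\frac{\partial P_1}{\partial\ell_1}+\ell_2\frac{\partial P_1}{\partial\ell_2}-P_1
=e^{-1}\bar G(5)(1-e^{-\ell_2})-S(1-e^{-\ell_2}-\ell_2e^{-\ell_2})-e^{-5}.
$$
For $K\ge5$ we have $\bar G(5)\ge e^{-5}\sum_{j=0}^45^j/j!>0.44$. The first term on the right thus exceeds $0.367\cdot0.44\cdot0.181>0.029$. The two subtracted terms are at most $\ell_2^2/2=0.02$ and $e^{-5}<0.007$. The right side is positive, which contradicts (3). ∎

## VI. Conclusions and Future Directions

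For strongly connected layers and proportional progression, the multi-layer SIS threshold theorem extends to a phase-type law on all networks exactly when that law is nonexpansive. It extends to all two-stage laws and to all laws with nonincreasing hazard rate, but not to Erlang laws with five or more stages. With one layer, it holds for every finite stage structure satisfying Assumption 2.

By Corollary 6, the remaining Erlang cases $K=3$ and $K=4$ reduce to inequality (3) for a single individual, which we have not settled. Other questions left open here are the extension to laws that are not of phase type, and whether the instability of Section IV can occur under reversible dispersal.

## Appendix

### Proof of Theorem 7(ii): A sum of two exponentials

The law does not depend on the order of the two stages, and (3) is unchanged by rescaling time. We may therefore give the first stage rate $a\in(0,1]$ and the second rate $1$. With $S=1-I_1-I_2$ and $\eta=\eta_1+\eta_2$, the stage probabilities and their variations start at zero and satisfy
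$$
\begin{aligned}
\dot I_1&=\lambda S-aI_1, &\dot I_2&=aI_1-I_2,\\
\dot\eta_1&=\lambda(S\xi-\eta)-a\eta_1,\qquad &\dot\eta_2&=a\eta_1-\eta_2 .
\end{aligned}
$$
We work on a bounded time interval, on which $S$ is bounded away from zero. We will show that $|\eta_1|\le I_1$ and $|\eta_2|\le I_2$.

**A barrier function.** Put
$$
\rho=\max\{-\eta/S,0\},\qquad c=1-e^{-\rho},\qquad g=c-\rho e^{-\rho},
$$
$$
\psi=S(\rho-c)=-c\eta-gS\ge0 .
$$
The function $\psi$ is $C^1$ in $(\eta,S)$, with partial derivatives $-c$ and $-g$. Hence $Z=I_1-\eta_1-\psi$ satisfies
$$
\dot Z=\lambda\big[S-(1-c)(S\xi-\eta)-gS\big]-a(Z+\psi)-c\eta_2+gI_2 .
$$
The bracket equals $Se^{-\rho}(1-\xi)$ if $\eta<0$, and $S(1-\xi)+\eta$ otherwise. In both cases it is nonnegative. Using $a\psi\le\psi=-c\eta-gS$, we obtain
$$
\dot Z\ge-aZ+c\eta_1+g(1-I_1).
$$
The definition of $Z$ gives $(1-c)\eta_1=I_1+c\eta_2+gS-Z$. Substituting this yields
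$$
\dot Z\ge-aZ+e^{\rho}\big[\Gamma+c^2(I_2+\eta_2)-cZ\big], \tag{11}
$$
where
$$
\Gamma=g+(c-g)I_1-c(c+g)I_2 .
$$

**The inequality $\Gamma\ge0$.** Since $\dot I_2\le1-2I_2$, we have $I_2\le1/2$. Also, $e^tI_1(t)$ is nondecreasing. Extend $I_1$ and $I_2$ by zero to negative times. Then for every $b\ge0$,
$$
I_2(t)=e^{-b}I_2(t-b)+\int_0^bae^{-s}I_1(t-s)\,ds\le\tfrac12e^{-b}+bI_1(t). \tag{12}
$$

If $\rho=0$, then $\Gamma=0$. Otherwise let $\gamma=g/c\in(0,1)$. We have $1-\gamma=\rho/(e^\rho-1)\le e^{-\rho/2}$, and so $c\le\gamma(2-\gamma)$. Apply (12) with
$$
b=\frac{c-g}{c(c+g)}=\frac{1-\gamma}{c(1+\gamma)}\ge\frac{1-\gamma}2 .
$$
This gives $\Gamma\ge c\big[\gamma-\tfrac12c(1+\gamma)e^{-b}\big]$. The last expression is nonnegative, because
$$
c(1+\gamma)\le\gamma\big(2+\gamma(1-\gamma)\big)\le2\gamma(1+b)\le2\gamma e^b .
$$

**Conclusion.** Let $\tilde Z$ be the function $Z$ for the input $-\xi$, whose variations are $-\eta_1$ and $-\eta_2$. Put
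$$
V(t)=\max_{0\le s\le t}\max\{0,-Z(s),-\tilde Z(s)\}.
$$
Since $\psi\ge0$, we have $I_1\pm\eta_1\ge-V$. The equations for the second stage then give $I_2\pm\eta_2\ge-V$.

By (11), $\dot Z\ge-e^\rho V$ at almost every time at which $Z\le0$. The corresponding bound holds for $\tilde Z$. As $\rho$ is bounded and $Z(0)=\tilde Z(0)=0$, there is a constant $c_0$ such that $V(t)\le c_0\int_0^tV(s)\,ds$. Gronwall's inequality gives $V\equiv0$. Hence $|\eta_1|\le I_1$ and $|\eta_2|\le I_2$, and therefore $|\eta|\le I$. ∎
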